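# The Range of Skill of the Bigger-Number Game Has a Threshold at the Golden Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players each name a number from 1 to $n$, and the bigger number wins. When Zinkevich, Bowling, and Burch introduced the range of skill, they remarked that for this game it is linear in $n$. Their measure allows mixed strategies, however, and here these are dice. We ask how long a line of dice can be if each must beat all earlier ones at a rate above a fixed $p\in(1/2,1)$, with ties counting half. We prove that the answer is $n^{1+o(1)}$ if and only if $p\ge(\sqrt5-1)/2\approx0.618$. We determine how fast the exponent leaves 1 below this threshold, and show that it is unbounded as $p$ approaches $1/2$. The growth is linear for $p\ge0.65$ and superlinear for $p\le0.64$. The golden threshold also governs the worst case over games whose $n$ pure strategies follow Elo ratings.

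## Introduction

How many levels of skill are there in a game with no subtlety at all? The range of skill of a game is the length of the longest line of strategies in which each beats all its predecessors by a fixed margin (Zinkevich, Bowling, & Burch 2007). A footnote in that paper considers the *bigger-number game*, in which both players choose from $\{1,\dots,n\}$, and states that its range of skill is linear in $n$. This looks beyond doubt, since the game is nothing more than a ranking of $n$ strategies.

However, suppose $n=2m$. For $a,b\in\{1,\dots,m\}$, let player $(a,b)$ name $m+a$ with probability $3/5$ and $b$ with probability $2/5$. Line the players up lexicographically. A player with a larger $a$ gains at least $9/25-4/25$ on average. A player with the same $a$ and a larger $b$ gains $4/25$. So we have $n^2/4$ players, each scoring at least 58% against everyone earlier.

When can randomization alone create new levels of skill in this way? We show that it multiplies their number by a power of $n$ exactly when the required rate is below $(\sqrt5-1)/2$. Table 1 summarizes the results. In particular, the footnote is correct at the 75% rate that its authors use for illustration.

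| Margin $\epsilon$ | Rate $(1+\epsilon)/2$ | Range of skill |
|---|---|---|
| $\epsilon\ge0.3$ | at least 65% | $\Theta(n)$ |
| $\epsilon<(\sqrt{17}-3)/4$ | below about 64.04% | $\omega(n)$ |
| $\epsilon>\sqrt5-2$ | above about 61.80% | at most $n(\log n)^{O(1)}$ |
| $\epsilon=\sqrt5-2$ | about 61.80% | $n^{1+o(1)}$ |
| $\epsilon<\sqrt5-2$ | below about 61.80% | $n^{1+\Omega(1)}$ |
| small $\epsilon$ | near 50% | between $n^{\Omega(\epsilon^{-1/3})}$ and $n^{O(\epsilon^{-1/2})}$ |

Table 1: The bigger-number game, for fixed $\epsilon\in(0,1)$ and $n\to\infty$.

The closest earlier work on the measure is by Hansen, Miltersen, and Sørensen (2008), who gave general bounds and treated balanced game trees, Tic-Tac-Toe, and poker. For the bigger-number game, the immediate bounds are $n$ from pure strategies and $n^{O(1/\epsilon)}$ from rounding. We know of no earlier work that narrows this gap.

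Our threshold is a familiar number in the study of nontransitive dice. Three dice can beat one another in a cycle with probability at most $(\sqrt5-1)/2$, and for long cycles the bound rises to $3/4$ (Steinhaus & Trybuła 1959; Usiskin 1964). Our lines contain no cycles, and our proofs do not use these results. Another relative is Loh's problem on sequences of tuples that increase in most coordinates (Loh 2015; Gowers & Long 2016), from which we borrow a device.

After some definitions, we construct long lines below the threshold and prove that none exist above it. We then examine margins near the threshold, large margins, and small margins. Finally, we apply the results to rated games and to the Range-Of-Skill Algorithm.

## Foundations

The bigger-number game has strategy set $[n]=\{1,\dots,n\}$ and utility $u(a,b)=\operatorname{sgn}(a-b)$, extended bilinearly. Any linearly ordered set of at most $n$ elements can stand in for $[n]$. We call a mixed strategy a **die**.

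**Definition 1** (Zinkevich, Bowling, & Burch 2007) *In a symmetric zero-sum game $G$, mixed strategies $\sigma_1,\dots,\sigma_N$ form an **$\epsilon$-ranked list** if $u(\sigma_i,\sigma_j)>\epsilon$ whenever $i>j$. The greatest such $N$ is $ROS_\epsilon(G)$.*

Write $R_\epsilon(n)$ for this quantity in the bigger-number game, where $0<\epsilon<1$. It is at least $n$, nondecreasing in $n$, and nonincreasing in $\epsilon$.

A **$k$-die** is a tuple $x=(x_1\le\dots\le x_k)$ of equally likely faces. For a set $C$ of indices, define

$$W_C(y,x)=\sum_{i,j\in C}\operatorname{sgn}(y_i-x_j),\qquad W=W_{[k]}.$$

Thus $u(y,x)=W(y,x)/k^2$ and $|W_C|\le|C|^2$. The **weight** of $C$ is $|C|/k$.

**Lemma 1** *Every distribution on $\mathbf R$ can be rounded to a $k$-die, with faces in its support, so that all utilities change by at most $2/k$.*

**Proof:** Given the distribution function $F$, let $x_i$ be the least $v$ with $F(v)\ge(i-\frac12)/k$. This changes $F$ by at most $1/(2k)$ everywhere. The number $v$ earns $F(v^-)+F(v)-1$ against $F$, so rounding one player changes the utility by at most $1/k$. ■

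Call $C$ **separated** for $x$ and $y$ if, for all $i\in C$ and $j\notin C$, the faces $x_i,y_i$ are both below or both above the faces $x_j,y_j$. The terms $(i,j)$ and $(j,i)$ of $W$ then cancel, so

$$W=W_C+W_{[k]\setminus C}.\tag{1}$$

We use this in two ways.

**Deleting.** Suppose a set of weight $q<1$ is separated for all pairs in a $\rho$-ranked list of $k$-dice. By (1), deleting those faces leaves a $g(\rho,q)$-ranked list of the same length, where

$$g(\rho,q)=\frac{\rho-q^2}{(1-q)^2}.$$

As a function of $q$, this increases up to $q=\rho$ and then decreases. Moreover,

$$g(\rho,q)\ge\rho\quad\text{whenever}\quad q\le\frac{2\rho}{1+\rho}.\tag{2}$$

**Cutting.** Let $V$ be a set of numbers with $\operatorname{sgn}(x_i-v)=\operatorname{sgn}(y_i-v)$ for all $i$ and all $v\in V$. The set $V$ cuts the line into open intervals, and the indices whose faces lie in one such interval form a **gap**. Every gap is separated. So is the set of indices sitting on a point of $V$, and it contributes only ties. Hence

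$$W=\sum_{\text{gaps }C}W_C.\tag{3}$$

Finally, put $\epsilon_*=\sqrt5-2$ and

$$f(\rho)=g\Big(\rho,\frac{1-\rho}2\Big)=\frac{4\rho-(1-\rho)^2}{(1+\rho)^2},\qquad \Lambda(\delta)=\log_{1+\sqrt5}\frac1\delta .$$

**Lemma 2** *Fix $a\in[0,\epsilon_*)$. The iterates of $f$ starting from $\epsilon_*-\delta\in(a,\epsilon_*)$ decrease until they reach $a$ or below. This takes $\Lambda(\delta)+O(1)$ steps.*

**Proof:** Direct calculation gives $\epsilon_*-f(\rho)=(\epsilon_*-\rho)M(\rho)$, where

$$M(\rho)=1+\frac{(1-\rho)(\rho+2+\sqrt5)}{(1+\rho)^2}.$$

On $[0,\epsilon_*]$ the function $M$ is smooth and at least 3, and $M(\epsilon_*)=1+\sqrt5$. So the distances $\delta_j$ of the iterates from $\epsilon_*$ grow geometrically, and

$$\ln\delta_{j+1}=\ln\delta_j+\ln(1+\sqrt5)+O(\delta_j).$$

The error terms have a bounded sum. ■

## The Construction

Each player writes down her position in the line and erases one digit at random. Leaving out digits is the standard way to build increasing sequences of tuples (Gowers & Long 2016, Proposition 1.12). We make two changes. The digits are erased with unequal probabilities, and the blank stays in place so that different faces interleave.

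**Construction 1: (Erase a Digit)**

1. Fix integers $J,B\ge1$ and probabilities $w_1,\dots,w_{J+1}$ summing to 1.
2. The players are the words in $[B]^{J+1}$, in lexicographic order.
3. The numbers are the words over $\{0,1,\dots,B\}$ of length $J+1$ with exactly one zero, also in lexicographic order.
4. With probability $w_i$, player $a$ names the word $a^{(i)}$ obtained by replacing her $i$th digit with zero.

There are $B^{J+1}$ players but only $(J+1)B^J$ numbers.

**Theorem 1** *Let $0<\epsilon<\rho<\epsilon_*$, and let $J$ be least such that the iterate $f^J(\rho)$ is at most 0. Then $R_\epsilon(n)=\Omega(n^{1+1/J})$.*

**Proof:** Let players $a<b$ first differ in position $r$. We compare $b^{(i)}$ with $a^{(j)}$.

- If $i\ne j$ and $\min(i,j)\le r$, the word with the earlier zero is smaller. The terms $(i,j)$ and $(j,i)$ cancel.
- If $i=j<r$, or if $i,j>r$, then $b^{(i)}$ wins at position $r$.
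- If $i=j=r$, then $b^{(i)}$ may lose, except that the words tie when $r=J+1$.

Writing $h_r=\sum_{i>r}w_i$, we get

$$u(b,a)\ge\sum_{i<r}w_i^2+h_r^2-w_r^2\quad\text{if }r\le J,\qquad u(b,a)=\sum_{i\le J}w_i^2\quad\text{if }r=J+1.\tag{4}$$

Now let $\rho_j=f^j(\rho)$. Starting from $h_0=1$, choose $w_j=\frac12(1-\rho_{j-1})h_{j-1}$ for $j\le J$, and let $w_{J+1}=h_J$. Then for $j\le J$,

$$h_j^2-w_j^2=\rho_{j-1}h_{j-1}^2,\qquad \rho_jh_j^2=\rho_{j-1}h_{j-1}^2-w_j^2 .$$

The second identity gives $\sum_{i\le j}w_i^2+\rho_jh_j^2=\rho$ for $0\le j\le J$. So the first bound in (4) equals $\rho$, and the second equals $\rho-\rho_Jh_J^2\ge\rho$. Take $B=\lfloor(n/(J+1))^{1/J}\rfloor$. ■

By Lemma 2, a finite $J$ exists for every margin below $\epsilon_*$. For example, $J=1$ gives quadratic growth whenever $\epsilon<3-2\sqrt2$.

## Above the Threshold

We now show that no family of dice gains a power of $n$ at a larger margin. The idea is that a light group of faces can be deleted without reducing the margin, while a heavy group can never move down as we go along the list. The threshold is the margin at which every group is either light or heavy:

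$$\frac{2\epsilon_*}{1+\epsilon_*}=\frac{1-\epsilon_*}2=:\lambda\approx0.382.\tag{5}$$

By at most doubling $n$, we may assume $n=2^L$. The **blocks of height $h$** are the intervals of $2^h$ consecutive numbers that tile $[n]$. For a $k$-die, the indices whose faces lie in one such block form a **cluster at height $h$**. Every cluster is an interval of indices.

The **shape** of a die is its collection of clusters at all heights. It is determined by knowing, for each $i<k$, the least height at which $i$ and $i+1$ share a cluster. So there are at most $(L+1)^{k-1}$ shapes.

**Definition 2** *A list of $k$-dice is **settled at height $h$** if its dice have a common shape and, for each $i$, their $i$th faces lie in a common block of height $h$.*

Any list with a common shape is settled at height $L$. In a list settled at height $h$, each cluster at that height is separated, and deleting faces keeps the list settled. A ranked list settled at height 0 has at most one die, because $u(x,x)=0$.

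**Lemma 3** *Let a $\rho$-ranked list be settled at height $h\ge1$. Suppose that at this height it has one cluster, or two clusters that each have weight at least $(1-\rho)/2$. Then for some $h'<h$ it splits into at most $4\cdot2^{h-h'}$ sublists settled at height $h'$. Either $h'=0$, or there are more clusters at height $h'$ than at height $h$.*

**Proof:** Let $h'$ be the greatest height with more clusters than height $h$, or 0 if there is none. The clusters at height $h'+1$ are those at height $h$. In each die, each of them occupies one of $2^{h-h'-1}$ possible blocks of height $h'+1$.

Suppose there are two clusters, and that one of weight $q$ occupies a lower block in a later die $y$ than in an earlier die $x$. Then (1) gives

$$u(y,x)\le(1-q)^2-q^2=1-2q\le\rho,$$

which is impossible. So both blocks are nondecreasing along the list, and the pair takes at most $2^{h-h'}$ values. The same count clearly holds for one cluster.

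Fix these blocks. A cluster that splits at height $h'$ occupies both halves of its block, in a way determined by the shape. A cluster that does not split occupies one of the two halves. This leaves at most four possibilities. ■

**Lemma 4** *An $\epsilon_*$-ranked list of $k$-dice that is settled at height $h$, with $s$ clusters there, has length at most $4^{2k-s}2^h$.*

**Proof:** We use induction on $h+k$. The case $h=0$ is immediate.

If some cluster has weight at most $\lambda$, delete it. The list stays $\epsilon_*$-ranked by (2) and (5), and $2k-s$ decreases.

Otherwise there are at most two clusters, since $3\lambda>1$, and (5) lets us apply Lemma 3. If $h'=0$, the length is at most $4\cdot2^h$. If not, it is at most

$$4\cdot2^{h-h'}\cdot4^{2k-s-1}2^{h'}=4^{2k-s}2^h.\qquad■$$

**Theorem 2** *If $\epsilon>\epsilon_*$ and $k=\lceil2/(\epsilon-\epsilon_*)\rceil$, then $R_\epsilon(n)=O(n\log^{k-1}n)$.*

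**Proof:** Lemma 1 turns an $\epsilon$-ranked list into an $\epsilon_*$-ranked list of $k$-dice. Split it by shape and apply Lemma 4 with $h=L$. ■

## Near the Threshold

Just below $\epsilon_*$, a cluster can be too heavy to delete freely and too light to be monotone. Construction 1 exploits this $J$ times in succession. The next lemma shows that this is essentially optimal.

**Lemma 5** *Let $J\ge0$ and $T\ge1$ be integers, and suppose $\rho,f(\rho),\dots,f^J(\rho)$ all lie in $[0.22,\epsilon_*]$. A $\rho$-ranked list of $k$-dice that is settled at height $h\le JT$, with $s$ clusters there, has length at most $4^{2k-s}2^{h+T}$.*

**Proof:** We use induction on $h+k$, for all $\rho$ and $J$ at once. We may assume $h\ge1$, so $J\ge1$. By (2), deleting weight at most $1/3$ preserves any margin of at least $0.22$.

If a cluster has weight at most $1/3$, or if Lemma 3 applies, we argue as in Lemma 4. Otherwise there are exactly two clusters. One, $C$, has weight $q$ with

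$$1/3<q<(1-\rho)/2\le0.39.$$

The other, $H$, has weight between $0.61$ and $2/3$. Let $h'=\max(h-T,0)$.

*Case 1: $H$ contains a cluster $H'$ at height $h'$ with $|H'|\ge\frac23|H|$.* Delete $C$. Since $\rho<q<(1-\rho)/2$, we have $g(\rho,q)\ge f(\rho)$, so the list is now $f(\rho)$-ranked.

Split it into at most $2^{h-h'}$ sublists according to the block of height $h'$ occupied by $H'$. In each sublist $H'$ is separated, so we can delete $H\setminus H'$, whose weight is now at most $1/3$. What remains is $f(\rho)$-ranked and settled at height $h'\le(J-1)T$. By induction, the total length is at most $2^{h-h'}\cdot4^{2k-3}2^{h'+T}$, which suffices.

*Case 2: there is no such cluster.* Follow $H$ downward, taking the larger part whenever it splits. Let $H'$ be the first cluster reached with $|H'|<\frac23|H|$. It appears at a height of at least $h'$, and $|H'|\ge\frac13|H|$.

Split the list into at most $2^T$ sublists according to the block occupied by $H'$ at that height. In each sublist both $H'$ and $H\setminus H'$ are separated. Delete the smaller of them, which has weight between $0.2$ and $1/3$. The margin becomes at least

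$$\min\{g(0.22,0.2),\,g(0.22,1/3)\}=0.245>\epsilon_* .$$

The sublists are still settled at height $h$. By Lemma 4, their total length is at most $2^T\cdot4^{2k-3}2^h$. ■

**Theorem 3** *There is an absolute constant $c$ such that, for every sufficiently small $\delta>0$ and all $n$ large enough in terms of $\delta$,*

$$n^{1+1/(\Lambda(\delta)+c)}\le R_{\epsilon_*-\delta}(n)\le n^{1+1/(\Lambda(\delta)-c)}.$$

*For fixed $\epsilon\in(0,1)$, we have $R_\epsilon(n)=n^{1+o(1)}$ if and only if $\epsilon\ge\sqrt5-2$.*

**Proof:** The lower bound follows from Lemma 2 and Theorem 1 with $\rho=\epsilon_*-\delta/2$.

For the upper bound, round to $k=\lceil2/\delta\rceil$ faces, leaving margin $\rho=\epsilon_*-2\delta$. By Lemma 2, the hypothesis of Lemma 5 holds with $J=\Lambda(\delta)-O(1)$. Split by shape and take $T=\lceil L/J\rceil$. The length is at most

$$(L+1)^{k-1}16^k2^{L+T}=n^{1+1/J+o(1)}.$$

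Letting $\delta\to0$ shows that $R_\epsilon(n)=n^{1+o(1)}$ for every $\epsilon\ge\epsilon_*$. Theorem 1 rules this out for $\epsilon<\epsilon_*$. ■

## Linear and Superlinear Growth

The logarithmic factors in Theorem 2 cannot be removed altogether.

**Theorem 4** *If $\epsilon<2-\sqrt3$, then $R_\epsilon(n)=\Omega(n\log n)$. If $\epsilon<(\sqrt{17}-3)/4$, then $R_\epsilon(n)/n\to\infty$.*

**Proof:** Fix $\gamma\in(0,1)$ and let $w=(1-\gamma)/2$. A positive integer $m<2^L$ has *level* $j$ if $2^j$ is the largest power of two dividing it. For each such $m$ and each $1\le t<2^j$, take the die that names

$$m-2^j+t,\qquad m,\qquad m+t$$

with probabilities $w,\gamma,w$. Call $m$ its center. Order these dice lexicographically by $(m,t)$. Each level from 1 to $L-1$ supplies at least $2^{L-2}$ dice.

The faces of a die lie in $(m-2^j,m+2^j)$, which contains no other number of level $j$ or more. So for two dice with different centers, one die lies entirely on one side of the other's center. The later die then wins with probability at least $\gamma+w$, and earns at least $\gamma$. For two dice with the same center, the later one earns $2w^2$. Taking $\gamma=2-\sqrt3$ makes these equal and proves the first claim.

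Call $\rho$ *superlinear* if $R_\rho(n)/n\to\infty$. Fix such a $\rho$ and an integer $K$. For all large $j$, there is a $\rho$-ranked list of $2^j-1$ dice on at most $2^j/K$ numbers. Keep only the dice from $K$ fixed levels of this size.

Expand each of their centers into a run of at most $2^j/K$ numbers carrying such a list. Let die $(m,t)$ roll the $t$th die of that list in place of naming $m$. Outer faces that fall on an expanded center use the first number of its run.

For all large $L$, we now have at least $K2^{L-2}$ dice on at most $2^{L+1}$ numbers. Different centers still give margin $\gamma$, and equal centers give at least $2w^2+\gamma^2\rho$. Since $K$ is arbitrary, every margin below both values is superlinear.

Let $s$ be the supremum of the superlinear margins, and assume $s<1$. We have shown that $s\ge\min\{\gamma,(1-\gamma)^2/2+\gamma^2s\}$ for all $\gamma$. Letting $\gamma$ decrease to $s$ gives $s\ge(1-s)^2/2+s^3$. This is $(1-s)(2s^2+3s-1)\ge0$, so $s\ge(\sqrt{17}-3)/4$. ■

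A slightly larger margin does force linear growth.

**Theorem 5** *If $\epsilon\ge0.3$, then $R_\epsilon(n)=\Theta(n)$.*

**Proof:** Round to $k=1000$ faces, leaving margin $0.298$. Call an interval of indices $[i,j]$ *rigid* if $j(k-i+1)\ge0.351k^2$.

If $[i,j]$ is rigid and $x$ precedes $y$, then $x_i\le y_j$. Otherwise $j(k-i+1)$ terms of $W(y,x)$ would equal $-1$, giving $u(y,x)\le0.298$.

For each rigid interval, let $v_{ij}(y)$ be the largest $i$th face among $y$ and its predecessors. It lies in $[y_i,y_j]$ and is nondecreasing along the list. So the vector of all the $v_{ij}(y)$ takes at most $k^2n$ values. Record this vector together with all the signs $\operatorname{sgn}(y_l-v_{ij}(y))$. There are $O(n)$ records, and we claim that no two dice share one.

Suppose $x$ precedes $y$ and they share a record. Cut at the common values $v_{ij}$. No gap $[i,j]$ is rigid, because $v_{ij}$ would then lie in its open interval. Represent the gap by $[s,t]=[(i-1)/k,\,j/k]$. By (3),

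$$u(y,x)\le\sum(t-s)^2,$$

where the sum is over nonoverlapping subintervals of $[0,1]$ that satisfy $t(1-s)<0.351$.

Each interval has length at most $0.351$, since $t-s\le t(1-s)$. At most one has $1/2$ in its interior. For that one, $t(1-s)\ge\frac14+\frac12(t-s)$, so its length is at most $0.202$.

The intervals on either side of $1/2$ have total length at most $1/2$. By convexity, we can replace those on each side by two lengths with the same total, at most $0.351$ and $0.149$ respectively, without decreasing the sum of squares. The resulting five lengths total at most 1. Their sum of squares is largest when the greatest allowances are filled first, so

$$u(y,x)\le2(0.351)^2+0.202^2+0.096^2<0.297 .$$

This contradicts the margin $0.298$. ■

## Small Margins

Construction 1 never exceeds $n^2$. To go further, players can compare hashes of prefixes, as in communication protocols for comparing integers (Nisan 1993). For an upper bound we use Hilbert's inequality (Hardy, Littlewood, & Pólya 1952). Applied coordinatewise, it says that for unit vectors $\alpha_1,\dots,\alpha_N$ and $\beta_1,\dots,\beta_N$,

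$$\Big|\sum_{s\ne t}\frac{\langle\alpha_s,\beta_t\rangle}{s-t}\Big|\le\pi N.\tag{6}$$

Its use on comparison matrices is classical; see Srinivasan and Yehudayoff (2023).

**Theorem 6** *There are absolute constants $c_1,c_2>0$ such that, for every sufficiently small $\epsilon$ and all $n$ large enough in terms of $\epsilon$,*

$$n^{c_1\epsilon^{-1/3}}\le R_\epsilon(n)\le n^{c_2\epsilon^{-1/2}}.$$

**Proof:** For the lower bound, the players are the words in $[B]^m$, in lexicographic order. For $t\in[m]$ and $d\in[4m]$, choose independent uniformly random functions $H_{t,d}:[B]^{t-1}\to[B]$.

Suppose $a<b$ first differ at position $r$. A *collision* is a pair $(t,d)$ with $t>r$ and $H_{t,d}(a_{<t})=H_{t,d}(b_{<t})$. The probability of more than $2m$ collisions is at most $2^{4m^2}B^{-2m-1}$. So for large $B$, we can fix functions for which every pair of players has at most $2m$ collisions.

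Give player $a$ the $8m^2$ equally likely faces

$$\big(t,\ d,\ z,\ z\,H_{t,d}(a_{<t}),\ a_t\big),\qquad t\in[m],\ d\in[4m],\ z=\pm1,$$

ordered lexicographically. Terms of $W(b,a)$ between different triples $(t,d,z)$ cancel. For each $(t,d)$, the two remaining terms sum to 0 if the hashes differ, and to $2\operatorname{sgn}(b_t-a_t)$ if they agree.

Thus positions before $r$ contribute 0, position $r$ contributes $8m$, and later positions contribute at least $-4m$. We have $B^m$ dice on $8m^2B^2$ numbers, with margin at least $1/(16m^3)$. Take the largest $m$ for which this exceeds $\epsilon$.

For the upper bound, let $n=2^L$ and $m=\lceil\epsilon^{-1/2}\rceil$. Round to $k\ge4/\epsilon$ faces, with $k$ a multiple of $m$, leaving margin $\epsilon/2$. Classify each die by its faces $x_{k/m},x_{2k/m},\dots,x_k$ and by how all its faces compare with these. There are at most $3^{km}n^m$ classes.

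Within a class, cut at these $m$ values. Every gap has fewer than $k/m$ indices. By (3), $W(y,x)$ is a sum of terms $\operatorname{sgn}(y_i-x_j)$ over a fixed set of at most $k^2/m$ pairs $(i,j)$.

Writing numbers as $L$-bit strings, we have

$$\operatorname{sgn}(b-a)=\sum_{l=1}^L\big\langle e_{b_{<l}}\otimes e_{b_l},\ (-1)^{a_l}e_{a_{<l}}\otimes e_{1-a_l}\big\rangle,$$

where the $e$'s are standard basis vectors. Let the class be $x^1,\dots,x^N$, and sum $u(x^s,x^t)/(s-t)$ over $s\ne t$. Since $\sum_{s\ne t}1/|s-t|\ge2N(\ln N-1)$, inequality (6) gives

$$\epsilon N(\ln N-1)\le\pi NL/m .$$

Hence $\ln R_\epsilon(n)\le O_\epsilon(1)+m\ln n+\pi L/(\epsilon m)$, as required. ■

## Ratings and the Range-Of-Skill Algorithm

In a **score game**, each pure strategy has a distribution of real scores. The players draw their scores independently, and the higher one wins. The two usual Elo models (Elo 1978) are score games, in which the score is the rating plus Gaussian noise or, for the logistic model, Gumbel noise (Yellott 1977).

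**Corollary 1** *Fix $\epsilon\in(0,1)$. The maximum of $ROS_\epsilon(G)$ over score games with $n$ pure strategies is $n^{1+o(1)}$ if and only if $\epsilon\ge\sqrt5-2$. The same holds for the maximum over all choices of $n$ ratings in either Elo model.*

**Proof:** Round each score distribution to a $k$-die. Mixed strategies become dice on at most $kn$ numbers, so $ROS_\epsilon(G)\le R_{\epsilon-2/k}(kn)$. For $\epsilon\ge\epsilon_*$, apply Theorem 3 with $k$ arbitrarily large.

Conversely, as the ratings move apart, the utilities converge to those of the bigger-number game. A ranked list is defined by finitely many strict inequalities, so eventually $ROS_\epsilon(G)\ge R_\epsilon(n)$. Now apply Theorem 1. ■

The Range-Of-Skill Algorithm (Zinkevich, Bowling, & Burch 2007) maintains a set of strategies. It repeatedly adds a generalized best response, which is a mixed strategy that maximizes its worst utility against the set. Our long lines can occur as runs of this algorithm.

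**Corollary 2** *For $n\ge2$ and $\epsilon\in(0,1)$, one losing strategy can be added to the bigger-number game so that the following holds. For some starting strategy and some tie-breaking among exact generalized best responses, the algorithm needs at least $R_\epsilon(n)$ iterations to find an $\epsilon$-Nash equilibrium.*

**Proof:** Take a longest $\epsilon$-ranked list $\sigma_1,\dots,\sigma_N$, with least margin $\rho>\epsilon$. Add a strategy 0 that loses exactly $\rho$ to every other pure strategy, and start from it.

Suppose the set is $\{0,\sigma_1,\dots,\sigma_t\}$ with $t<N$. Nothing earns more than $\rho$ against 0, and $\sigma_{t+1}$ earns at least $\rho$ against the whole set. So $\sigma_{t+1}$ is a generalized best response, and it exploits every mixture of the set by more than $\epsilon$. ■

By Theorem 6, the number of iterations can therefore exceed any given polynomial in $n$, at a suitable constant accuracy, even though the pure strategies are totally ordered. The Double Oracle Algorithm (McMahan, Gordon, & Blum 2003) adds only pure strategies and needs $O(n)$ iterations on the same games.

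## Conclusion

We have shown that the range of skill can far exceed the number of pure strategies even in a game that is only a ranking. Randomization raises the exponent precisely when a level of skill is defined by a winning rate below $(\sqrt5-1)/2$. At or above that rate, the range of skill of every score game is at most nearly linear in its number of pure strategies.

Two questions remain open. We have located the change from superlinear to linear growth only between the rates 64.03% and 65%. For small margins, our bounds on the exponent are of order $\epsilon^{-1/3}$ and $\epsilon^{-1/2}$, and we have not closed this gap.

## References

Elo, A. E. 1978. *The Rating of Chessplayers, Past and Present*. Arco.

Gowers, W. T., and Long, J. 2016. The length of an $s$-increasing sequence of $r$-tuples. arXiv:1609.08688.

Hansen, T. D.; Miltersen, P. B.; and Sørensen, T. B. 2008. On range of skill. In *AAAI Conference on Artificial Intelligence*.

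Hardy, G. H.; Littlewood, J. E.; and Pólya, G. 1952. *Inequalities*. Cambridge University Press, second edition.

Loh, P.-S. 2015. Directed paths: From Ramsey to Ruzsa and Szemerédi. arXiv:1505.07312.

McMahan, H. B.; Gordon, G.; and Blum, A. 2003. Planning in the presence of cost functions controlled by an adversary. In *International Conference on Machine Learning*.

Nisan, N. 1993. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, volume 1.

Srinivasan, S., and Yehudayoff, A. 2023. The discrepancy of greater-than. arXiv:2309.08703.

Steinhaus, H., and Trybuła, S. 1959. On a paradox in applied probabilities. *Bulletin de l'Académie Polonaise des Sciences* 7:67–69.

Usiskin, Z. 1964. Max-min probabilities in the voting paradox. *Annals of Mathematical Statistics* 35:857–862.

Yellott, J. I. 1977. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology* 15:109–144.

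Zinkevich, M.; Bowling, M.; and Burch, N. 2007. A new algorithm for generating equilibria in massive zero-sum games. In *AAAI Conference on Artificial Intelligence*. Also titled "A new algorithm for generating strong strategies in massive zero-sum games."
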